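# Optimal one-shot distributed ridge regression with unknown covariance in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

When a dataset is spread over several machines, the cheapest way to analyze it is to let each machine send one short message. Dobriban and Sheng studied this problem for random-effects linear regression, with the dimension $p$ proportional to the local sample sizes. They found the limiting mean squared error of the best weighted sum of local ridge estimators (WONDER).

We find the limiting mean squared error of the best one-shot method *of any kind* with $o(p^2)$ bits per machine. The feature covariance is unknown, and may have any limiting spectrum bounded away from zero and infinity.

**Exact optimum:** We give a formula for the optimal risk and a matching lower bound for Gaussian data. The formula decouples over the machines for every covariance, at the level of operators.

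**One penalty is not enough:** For evenly split data, WONDER is strictly suboptimal under every tuning, except for spectra in families with at most three parameters. With a common penalty, it can lose an unbounded factor.

The optimum is attained by sending local ridge estimators at several penalties. This takes $O(p\log^2p)$ bits and needs no knowledge of the covariance.

## 1 Introduction

Large datasets are often stored at several sites, and moving them can be expensive or forbidden. *One-shot* methods respond to this constraint in the simplest way: each site sends a single summary, and a server combines the summaries. It is natural to ask how much accuracy such a method must give up.

We study this question for linear regression with $p$ features. Machine $i=1,\dots,k$ holds $n_i$ samples, and $p/n_i\to\gamma_i$. Each feature has a small random effect on the outcome. The noise level is $\sigma^2$ and the signal-to-noise ratio is $\alpha^2$. The features have a covariance matrix $\Sigma$ with limiting spectral distribution $H$.

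In this model, Dobriban and Sheng (2020) analyzed the estimator $\sum_iw_i\hat\beta_i$, where $\hat\beta_i$ is a ridge estimator computed on machine $i$. Their main theorem gives the limits of the optimal weights and of the mean squared error (MSE), for any $H$ and any fixed penalties. For $\Sigma=I$ they also found the best penalties, a decoupled risk formula, and the limit as $k\to\infty$. Two questions remain:

1. What is the smallest MSE if the messages and the rule for combining them are arbitrary?
2. Can it be attained without knowing $\Sigma$?

We answer both. Our main result, Theorem 2, shows that the optimal limiting MSE with $o(p^2)$ bits per machine is
$$
\mathcal M_k^*=\sigma^2\alpha^2\Big\langle 1,\Big(I+\sum_{i=1}^k\big[(I-\mathcal T_i)^{-1}-I\big]\Big)^{-1}1\Big\rangle_{L^2(H)} .
\tag{1}
$$
The operator $\mathcal T_i$ describes how the sample eigenvectors on machine $i$ overlap with the population eigenvectors. Our findings are as follows.

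1. **Several ridge estimators are enough.** A linear combination of local ridge estimators at slowly many penalties attains (1). For Gaussian data, no encoding or nonlinear aggregation does better uniformly over the eigenvectors of $\Sigma$.
2. **One ridge estimator is usually not enough.** For evenly split data, (1) is strictly below the risk of optimally tuned WONDER unless $H$ is exceptional. The inequality is strict whenever $H$ is supported on finitely many points, and on at least two.
3. **The communication threshold is sharp.** The optimal risk is the same for all budgets between order $p\log^2p$ and $o(p^2)$ bits. With order $p^2$ bits it is strictly smaller.
4. **The infinite-worker limit depends on the correlations.** We find this limit for every $H$. Unless $H$ is a point mass, it stays positive even as $p/n\to0$.

Section 2 gives finite sample results, including an identity valid for every one-shot protocol. Section 3 states the main theorem. Section 4 treats evenly split data, and Section 5 gives the algorithm. The proofs are in Section 6.

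### 1.1 Related work

Averages of local regression estimators have been analyzed by Zhang, Duchi and Wainwright (2015), Dobriban and Sheng (2021), and Patil, Du and Kuchibhotla (2023), among others. Ramchandran and Mukherjee (2026) treat weighted ridge ensembles under covariate shift. These works evaluate or optimize particular families of estimators.

The closest extension of WONDER is due to Lecoiu, Mukherjee and Sur (2026, Theorem 3.13). They allow a general spectral filter on each machine and linear aggregation at the server. For prediction with a fixed coefficient vector and spiked covariance, they find the optimal filter, which is rational, and they recover WONDER in the isotropic case. The idea of optimizing over local filters therefore precedes this paper. We study estimation under random effects with a general limiting spectrum, and prove optimality among all protocols with subquadratic communication.

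Signed combinations of ridge estimators are used for bias reduction by Bach (2020). Lu, Goodhill and Hu (2026) approximate optimal filters on a single machine. The overlap law that defines $\mathcal T_i$ is that of Ledoit and Péché (2011).

Communication lower bounds for distributed estimation include Zhang, Duchi, Jordan and Wainwright (2013) and Braverman et al. (2016). They determine rates rather than limiting risks. Barnes, Han and Özgür (2020) bound the Fisher information of a message by its length and then apply the van Trees inequality. Our Theorem 1 follows that strategy on the orthogonal group, with a gradient bound of the type found in Hamilton (1993). OpenAI (2026) uses posterior replicas to divide the entropy cost of a message by order $p$, in memory lower bounds for noiseless isotropic regression. Replicas play the same role in one step of our Lemma 7.

The main difficulty here is that $\Sigma$ is unknown. The machines are then dependent even given $\beta$, through a parameter with order $p^2$ degrees of freedom.

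## 2 Finite sample results

Machine $i$ observes $D_i=(X_i,Y_i)$, where $X_i$ is $n_i\times p$ and
$$Y_i=X_i\beta+\varepsilon_i .$$
The coordinates of $\beta$ and of the $\varepsilon_i$ are centered, mutually independent, and independent of the designs. Their variances are $\tau^2/p$ and $\sigma^2$, where $\tau^2=\sigma^2\alpha^2>0$. We treat $\sigma$ and $\alpha$ as known. Write
$$
\hat\Sigma_i=\frac{X_i^\top X_i}{n_i},\qquad b_i=\frac{X_i^\top Y_i}{n_i},\qquad \hat\beta_i(\ell)=(\hat\Sigma_i+\ell I)^{-1}b_i,\qquad \lambda_{ip}=\frac{p}{n_i\alpha^2}.
$$
We use $\|\cdot\|$ for the Euclidean and operator norms, and $P_V$ for the orthogonal projection onto $V$.

A *one-shot protocol with $B$ bits* consists of measurable messages $M_i=M_i(D_i)\in\{0,1\}^B$ and an estimator computed from $M=(M_1,\dots,M_k)$. All of these may use shared randomness independent of the data. Computation is unrestricted.

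For filters $f=(f_1,\dots,f_k)$, define $\hat\beta_f=\sum_if_i(\hat\Sigma_i)b_i$. WONDER is the case $f_i(s)=w_i/(s+\ell_i)$. Expanding the square gives
$$
\mathbb E\big[\|\hat\beta_f-\beta\|^2\mid X\big]=\frac{\tau^2}{p}\Big\{\Big\|I-\sum_i\hat\Sigma_if_i(\hat\Sigma_i)\Big\|_F^2+\sum_i\lambda_{ip}\operatorname{tr}\hat\Sigma_if_i(\hat\Sigma_i)^2\Big\}.
\tag{2}
$$

### 2.1 An identity for arbitrary protocols

To compare $\hat\beta_f$ with an arbitrary protocol, we use the following *Gaussian model*. Take $\sigma=1$, which loses no generality, and let $\beta$ and the noise be Gaussian. Let $\Sigma=U\Sigma_0U^\top$, where $\Sigma_0\succ0$ is fixed and $U$ is Haar distributed on $O(p)$, independently of $\beta$ and the noise. Given $\Sigma$, the rows of the designs are independent $N(0,\Sigma)$ vectors.

Given $D_i$, the parameters $\beta$ and $\Sigma$ are independent. We have $\beta\sim N(\tilde\beta_i,\Psi_i)$, where
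$$
\tilde\beta_i=\hat\beta_i(\lambda_{ip}),\qquad \Psi_i=n_i^{-1}(\hat\Sigma_i+\lambda_{ip}I)^{-1}\preceq\alpha^2I/p .
$$
The posterior density of $\Sigma$ with respect to its prior is proportional to
$$
\exp\{-n_i\operatorname{tr}(\Sigma^{-1}\hat\Sigma_i)/2\}.
\tag{3}
$$

We now give the server some side information. An orthogonal matrix acts on the data by $O\cdot D_i=(X_iO^\top,Y_i)$. Choose a measurable subspace $V_i^0=V_i^0(D_i)$ that contains $\tilde\beta_i$ and is *equivariant*, meaning that $V_i^0(O\cdot D_i)=OV_i^0(D_i)$. Let $G_i$ be the group of orthogonal matrices fixing $V_i^0$ pointwise.

Fix an integer $\nu\ge1$ and put $z_{i1}=\beta-\tilde\beta_i$. Given all the data and parameters, draw independent *replicas* $z_{i2},\dots,z_{i\nu}\sim N(0,\Psi_i)$. The side information is $W=(W_1,\dots,W_k)$, where $W_i$ consists of the orbit $G_i\cdot D_i$ and the replicas. It determines the subspaces
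$$
V_i=V_i^0+\operatorname{span}(z_{i2},\dots,z_{i\nu}),\qquad V=V_1+\dots+V_k .
$$
Finally, set
$$
\Theta_i=\Sigma^{-1}+\sum_{l=1}^{\nu}z_{il}z_{il}^\top,\qquad \bar\Sigma_i=\mathbb E[\hat\Sigma_i\mid W,M,\Sigma,\beta],\qquad \rho_i=\|\Theta_i\|\,\|\hat\Sigma_i\|,
$$
$$
\Gamma_i=P_{(V_i^0)^\perp}\big(\Theta_i\bar\Sigma_i-\bar\Sigma_i\Theta_i\big)P_{(V_i^0)^\perp}.
$$

**Theorem 1 (What a message can add to the side information).** *In the Gaussian model, the following hold for any deterministic $B$-bit messages.*

1. *The matrix $\Gamma_i$ is a function of $(D_i,\Theta_i)$, and*
$$
\|\Gamma_i\|\le2\rho_i,\qquad \mathbb E\big[\|\Gamma_i\|_F^2\mid W,\Sigma,\beta\big]\le 16\rho_iB/n_i .
\tag{4}
$$
2. *The part of the posterior mean outside $V$ satisfies*
$$
(p-\dim V-1)\,\mathbb E[P_{V^\perp}\beta\mid W,M]=\sum_{i=1}^kn_i\,\mathbb E[P_{V^\perp}\Gamma_iP_{V^\perp}\beta\mid W,M].
\tag{5}
$$

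The proof is in Section 6.1. Up to a factor, $\Gamma_i$ is the score of message $i$ with respect to rotations of $(\Sigma,\beta)$. When $B=o(p^2)$, the bound (4) says that it is appreciable in only $o(p)$ directions. To prove the lower bound, we will show that a machine cannot align these directions with the error of the best $\hat\beta_f$.

## 3 Asymptotics under linear random-effects models

We use the setting of Dobriban and Sheng (2020), with explicit moment conditions on $\beta$ and the noise.

**Assumption 1.**

1. The number $k$ is fixed, $p\to\infty$, and $p/n_i\to\gamma_i\in(0,\infty)$.
2. We have $X_i=Z_i\Sigma^{1/2}$. The entries of all the $Z_i$ are i.i.d. from a fixed law with mean zero, variance one, and a finite moment of some order greater than eight.
3. The eigenvalues of $\Sigma$ lie in a fixed interval $[t_-,t_+]\subset(0,\infty)$, and their empirical distribution converges to $H$.
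4. The coordinates of $\sqrt p\,\beta$, and those of the noise, are i.i.d. from fixed laws with finite fourth moments.

Let $T\sim H$, $d(\kappa)=\mathbb E[T/(T+\kappa)]$ and $\lambda_i=\gamma_i/\alpha^2$. For $\ell>0$, let $\kappa_i(\ell)$ be the unique positive solution of $\ell=\kappa(1-\gamma_id(\kappa))$.

We use three known facts. First, for deterministic $A_p$ of bounded operator norm,
$$
p^{-1}\operatorname{tr}A_p\big[\hat\Sigma_i(\hat\Sigma_i+\ell I)^{-1}-\Sigma(\Sigma+\kappa_i(\ell)I)^{-1}\big]\to0
\tag{6}
$$
in probability (Rubio and Mestre, 2011). Second, $\|\hat\Sigma_i\|\le t_+(1+\sqrt{\gamma_i})^2+o_P(1)$ (Bai and Silverstein, 2010). Third, the limiting spectral law of $\hat\Sigma_i$ has no atoms in $(0,\infty)$ (Silverstein and Choi, 1995).

Fix distinct positive penalties $\ell_1,\ell_2,\dots$ with a limit point in $(0,\infty)$. We call a finite linear combination of the functions $1/(s+\ell_a)$ a *ridge combination*. Ridge combinations are dense in $C[0,c]$ for every $c$, because a signed measure annihilating them has an identically zero Stieltjes transform.

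Let $(t_j,\phi_j)$ and $(s_l,u_l)$ be the eigenpairs of $\Sigma$ and $\hat\Sigma_i$. By (6), the norm bound and density, the *overlap measure*
$$
p^{-1}\sum_{j,l}\langle\phi_j,u_l\rangle^2\,\delta_{(t_j,s_l)}
\tag{7}
$$
converges weakly in probability. Its limit is the law of a bounded pair $(T,S_i)$, characterized by
$$
\mathbb E\Big[\frac{S_i}{S_i+\ell}\,\Big|\,T\Big]=\frac{T}{T+\kappa_i(\ell)},\qquad \ell>0 .
\tag{8}
$$

Take $S_1,\dots,S_k$ conditionally independent given $T$. The limiting form of (2), divided by $\tau^2$, is
$$
\mathcal R(f)=\mathbb E\Big(1-\sum_iS_if_i(S_i)\Big)^2+\sum_i\lambda_i\,\mathbb E\,S_if_i(S_i)^2 .
$$
We let $f_i$ range over the Hilbert space $\mathcal H_i$ with squared norm $\mathbb E[S_i(S_i+\lambda_i)f_i(S_i)^2]$. Define operators on $L^2(H)$ by
$$
(\mathcal T_ih)(T)=\mathbb E\Big[\frac{S_i}{S_i+\lambda_i}\,\mathbb E[h(T)\mid S_i]\,\Big|\,T\Big],\qquad
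\mathcal A=I+\sum_{i=1}^k\big[(I-\mathcal T_i)^{-1}-I\big].
$$
Each $\mathcal T_i$ is positive semidefinite, and $\|\mathcal T_i\|<1$ because $S_i$ is bounded. Thus $\mathcal A\succeq I$.

**Theorem 2 (Optimal one-shot risk, arbitrary unknown covariance).** *Under Assumption 1, let $\mathcal M_k^*=\tau^2\langle1,\mathcal A^{-1}1\rangle_{L^2(H)}$.*

1. ***Optimal filters.*** *We have $\tau^2\min_f\mathcal R(f)=\mathcal M_k^*$. The unique minimizer is*
$$
f_i^*(s)=\frac{\mathbb E[q_i^*(T)\mid S_i=s]}{s+\lambda_i},\qquad q_i^*=(I-\mathcal T_i)^{-1}\mathcal A^{-1}1 .
$$
2. ***Attainment.*** *There is a sequence $J_p\to\infty$, not depending on $\Sigma$ or $H$, such that Algorithm 1 with $J_p$ penalties uses $O(p\log^2p)$ bits per machine and has MSE converging to $\mathcal M_k^*$.*
3. ***Lower bound.*** *Suppose that the designs, $\beta$ and the noise are Gaussian. Consider any sequence of one-shot protocols with $B=o(p^2)$, which may depend on the eigenvalues of $\Sigma$. Then*
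$$
\liminf_{p\to\infty}\int_{O(p)}\mathbb E_{U\Sigma U^\top}\|\hat\beta-\beta\|^2\,dU\ \ge\ \mathcal M_k^* .
$$

*In particular, for Gaussian data and $p\log^2p\ll B\ll p^2$,*
$$
\inf_{\text{protocols}}\ \sup_{U\in O(p)}\mathbb E_{U\Sigma U^\top}\|\hat\beta-\beta\|^2\longrightarrow\mathcal M_k^* .
$$

Parts 1 and 2 are proved in Section 6.2, and part 3 in Section 6.3.

The limiting MSE in the main theorem of Dobriban and Sheng is the minimum of $\tau^2\mathcal R$ when each $f_i$ is a multiple of one given ridge filter. When $H=\delta_1$, our operators are scalars, with $1-\mathcal T_i=\mathbb E[\lambda_i/(S_i+\lambda_i)]$, and (1) reduces to their optimally tuned formula. Their scalar decoupling fails for correlated features. Theorem 2 restores it, since each machine contributes its own summand to $\mathcal A$.

The restriction $B=o(p^2)$ cannot be relaxed. Let $\mathcal M_{\rm cen}$ be the limiting MSE of optimally tuned ridge regression on the pooled data.

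**Proposition 3 (Sharpness of the communication threshold).** *For $k\ge2$ we have $\mathcal M_k^*>\mathcal M_{\rm cen}$. For every $\epsilon>0$, some one-shot protocol with $O_\epsilon(p^2)$ bits, not depending on $\Sigma$, has MSE at most $\mathcal M_{\rm cen}+\epsilon+o(1)$.*

The proof is in Section 6.4.

## 4 Special case: evenly split data

Suppose that all $\gamma_i$ equal $\gamma_0$, and write $\mu_j=\mathbb ET^j$. Let $\mathcal M_k^{W}$ be the infimum of the limiting MSE of WONDER over all weights and all positive penalties. The penalties may differ between machines and depend on $H$.

**Theorem 4 (Properties of the optimal risk).**

1. ***Strict improvement.*** *Fix $k\ge2$, $\gamma_0$ and $\alpha$. Then $\mathcal M_k^*<\mathcal M_k^W$, unless $H$ lies in one of two families described by three and two real parameters, given by (14) and (15) below. The inequality is strict for every finitely supported $H$ other than a point mass.*
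2. ***Unbounded gain over a common penalty.*** *Fix $\gamma_0>1$, and suppose that $H$ is not a point mass. The limiting MSE of WONDER with a common penalty is bounded away from zero, uniformly in $k$, the weights and the penalty. In contrast, $\mathcal M_k^*\to0$ as $k\to\infty$. If $H$ is finitely supported, then $\mathcal M_k^*=O(1/k)$.*
3. ***Infinite-worker limit.*** *Fix $\gamma>0$ and let $\gamma_0=k\gamma$. Then*
$$
\lim_{k\to\infty}\mathcal M_k^*=\tau^2\Big[1-\frac{\alpha^2\mu_1^2}{\alpha^2\mu_2+\gamma\mu_1(1+\alpha^2\mu_1)}\Big].
$$

The proof is in Section 6.5. Part 2 applies to the general-design WONDER algorithm, which uses a common penalty.

For $\Sigma=I$, Dobriban and Sheng showed that splitting the data costs at most a factor $1+\alpha^2$, whatever $k$ and $\gamma$ are. Part 3 shows that no such guarantee holds when $H$ is not a point mass. As $\gamma\to0$, the limit above tends to $\tau^2\operatorname{Var}(T)/\mu_2>0$, while $\mathcal M_{\rm cen}\to0$. By Theorem 2, this loss affects every subquadratic one-shot method.

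## 5 An algorithm for optimal one-shot regression

The optimal filters depend on $H$, but we do not need to estimate $H$. The best weights for a collection of vectors depend only on their Gram matrix and their inner products with $\beta$. The server observes the former, and each machine can estimate the latter by a trace. This extends the view of weighting as a regression problem in Dobriban and Sheng (2020).

**Algorithm 1 (Weighted one-shot ridge regression with $J$ penalties).**

1. For $a=1,\dots,J$, machine $i$ computes $\hat\beta_i(\ell_a)$ and $\hat d_{ia}=p^{-1}\operatorname{tr}\hat\Sigma_i(\hat\Sigma_i+\ell_aI)^{-1}$.
2. It clips each number to $[-p,p]$, rounds it to a multiple of $1/p$, and sends it.
3. The server forms the $p\times kJ$ matrix $\mathbf B$ of received estimators and the vector $\hat d$ of received traces.
4. It outputs $\tau^2\mathbf B(\mathbf B^\top\mathbf B)^{+}\hat d$, projected onto the ball of radius $2\tau$.

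Each machine needs one singular value decomposition and sends $O(Jp\log p)$ bits. The only model parameter used is $\tau^2$. For fixed $J$, replacing it by a consistent estimator does not change the limit in probability of the loss.

Our results are asymptotic, and we do not address the choice of $J$ or of the penalties in finite samples. The lower bound concerns Gaussian data and fixed $k$. The limits in $k$ in Theorem 4 are taken after $p\to\infty$.

## 6 Appendix

### 6.1 Proof of Theorem 1

We begin with an invariance fact. Suppose that $O(p)$ acts on a random object $\zeta$ and preserves its law, and let $F(\zeta)$ be an equivariant subspace. Given $\zeta$, draw $O$ from Haar measure on the group fixing $F(\zeta)$ pointwise. Then $O\cdot\zeta$ has the law of $\zeta$.

To see this, write $\zeta=U\cdot\zeta'$, where $\zeta'$ is a copy of $\zeta$ and $U$ is an independent Haar matrix. We can take $O=UO'U^\top$, with $O'$ drawn in the same way for $\zeta'$. Then $O\cdot\zeta=UO'\cdot\zeta'$, and $UO'$ is Haar given $(\zeta',O')$.

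The fact has two consequences. Given its orbit, $D_i$ is uniform on that orbit. Also, given $W$, the law of $(\Sigma,\beta)$ is invariant under the group $G$ fixing $V$ pointwise, because $G$ fixes $W$.

**The likelihood of a message.** By (3), the density of $(\Sigma,z_{i1},\dots,z_{i\nu})$ given $D_i$ is proportional to
$$\exp\Big\{-\frac{n_i}2\operatorname{tr}(\Theta_i\hat\Sigma_i)-\frac{n_i\lambda_{ip}}2\sum_l\|z_{il}\|^2\Big\}.$$
The normalizing constant depends only on the eigenvalues of $\hat\Sigma_i$. Both it and $\tilde\beta_i$ are constant on the orbit. The machines are independent given $(\Sigma,\beta)$. By Bayes' rule, the datasets are therefore independent given $(W,\Sigma,\beta)$, and $M_i=m_i$ has conditional probability
$$
\pi_i(m_i;\Theta_i)=\frac{\int_{G_i}1\{M_i(O\cdot D_i)=m_i\}\,e^{-n_i\operatorname{tr}(\Theta_iO\hat\Sigma_iO^\top)/2}\,dO}{\int_{G_i}e^{-n_i\operatorname{tr}(\Theta_iO\hat\Sigma_iO^\top)/2}\,dO}.
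\tag{9}
$$
Given $W_i$, this is either zero for all $\Theta_i$ or positive for all $\Theta_i$. We discard message values of the first kind.

The matrix $\bar\Sigma_i$ is the average of $O\hat\Sigma_iO^\top$ under the weight in the numerator of (9), with $m_i=M_i(D_i)$. Hence $\Gamma_i$ is a function of $(D_i,\Theta_i)$, and $\|\Gamma_i\|\le2\rho_i$.

**The bound (4).** Let $\Omega$ be antisymmetric and vanish on $V_i^0$. Put
$$g(t)=\log\pi_i(m_i;e^{t\Omega}\Theta_ie^{-t\Omega})\le0.$$
The denominator of (9) does not depend on $t$, by invariance of Haar measure. Differentiating the numerator gives
$$
g'(0)=-\frac{n_i}{2}\operatorname{tr}\big[(\Omega\Theta_i-\Theta_i\Omega)\bar\Sigma_i\big]=\frac{n_i}2\langle\Omega,\Gamma_i\rangle_F .
\tag{10}
$$

The second derivative $g''$ is a variance plus an average of second derivatives of the exponent. Each of the latter is $n_i/2$ times the trace of a product of two commutators with $\Omega$. Thus $g''\ge-2n_i\rho_i\|\Omega\|_F^2$, and for all $t$,
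$$0\ge g(0)+tg'(0)-n_i\rho_i\|\Omega\|_F^2t^2 .$$
It follows that $g'(0)^2\le4n_i\rho_i\|\Omega\|_F^2\,|g(0)|$. Taking $\Omega=\Gamma_i$ yields
$$\|\Gamma_i\|_F^2\le16\rho_in_i^{-1}\log(1/\pi_i).$$
Now $\rho_i$ is determined by $(W,\Sigma,\beta)$, and the entropy of $\pi_i$ is at most $B$. Averaging over $m_i$ proves (4).

**The identity (5).** Fix $W$ and message values $m$, and let $\pi=\prod_i\pi_i$. Use coordinates in an orthonormal basis $e_1,\dots,e_{p'}$ of $V^\perp$. For $a\ne b$, let $\partial_{ab}$ be the derivative along the rotation of $(\Sigma,\beta)$ generated by $e_ae_b^\top-e_be_a^\top$.

This rotation fixes $\tilde\beta_i$ and the replicas, so it acts on $\Theta_i$ by conjugation. Hence (10) gives $\partial_{ab}\log\pi=\sum_in_i(\Gamma_i)_{ab}$, while $\partial_{ab}\beta_b=-\beta_a$. By $G$-invariance,
$$
0=\mathbb E[\partial_{ab}(\beta_b\pi)\mid W]=\mathbb E\Big[\pi\Big(-\beta_a+\sum_in_i(\Gamma_i)_{ab}\beta_b\Big)\,\Big|\,W\Big].
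$$
Sum over $b\ne a$, use $(\Gamma_i)_{aa}=0$, and divide by $\mathbb E[\pi\mid W]=\mathbb P(M=m\mid W)$. This gives (5). ∎

### 6.2 Proof of Theorem 2, parts 1 and 2

**Part 1.** Define $\mathcal L_i:\mathcal H_i\to L^2(H)$ by $\mathcal L_if_i=\mathbb E[S_if_i(S_i)\mid T]$. Its adjoint is
$$\mathcal L_i^*h(s)=\frac{\mathbb E[h(T)\mid S_i=s]}{s+\lambda_i},$$
so $\mathcal T_i=\mathcal L_i\mathcal L_i^*$. By conditional independence,
$$
\mathcal R(f)=\Big\|1-\sum_i\mathcal L_if_i\Big\|^2+\sum_i\big(\|f_i\|_{\mathcal H_i}^2-\|\mathcal L_if_i\|^2\big).
\tag{11}
$$
Since $\|\mathcal L_i\|<1$, this quadratic functional is continuous and strongly convex. Its unique minimizer is characterized by
$$
f_i=\mathcal L_i^*q_i\quad\text{for all }i,\qquad\text{where } q_i=1-\sum_{j\ne i}\mathcal L_jf_j .
\tag{12}
$$

At the minimizer, put $h=1-\sum_j\mathcal L_jf_j$. Then $q_i=h+\mathcal T_iq_i$. Thus $q_i=(I-\mathcal T_i)^{-1}h$ and $\mathcal L_if_i=[(I-\mathcal T_i)^{-1}-I]h$. Summing over $i$ gives $\mathcal Ah=1$.

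The linear part of $\mathcal R$ is $-2\sum_i\langle1,\mathcal L_if_i\rangle$. The minimum is therefore $1-\sum_i\langle1,\mathcal L_if_i\rangle=\langle1,h\rangle$, as claimed.

**Part 2.** Let the $f_i$ be ridge combinations. Given the designs, $\|\hat\beta_f\|^2$ and $\langle\hat\beta_f,\beta\rangle$ are quadratic forms in $(\sqrt p\,\beta,\varepsilon)$. Their matrices have operator norm $O(1/p)$, uniformly in the designs. Their conditional variances are therefore $O(1/p)$.

Their conditional means are bounded normalized traces, as in (2). Traces involving one machine converge by (7). For traces involving two machines, apply (6) to each in turn, using independence. We obtain, in $L^2$,
$$
\langle\hat\beta_f,\beta\rangle\to\tau^2\sum_i\mathbb E\,S_if_i(S_i),\qquad \|\hat\beta_f-\beta\|^2\to\tau^2\mathcal R(f).
\tag{13}
$$

Fix $J$. For $f_i(s)=\sum_{a\le J}w_{ia}/(s+\ell_a)$, write $\mathcal R(f)=1-2\mathbf d^\top w+w^\top\mathbf Gw$. The matrix $\mathbf G$ is positive definite. Indeed, $w^\top\mathbf Gw\ge\sum_i\lambda_i\mathbb ES_if_i(S_i)^2$, and the law of $S_i$ on $(0,\infty)$ is nonzero and atomless.

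By (13) and polarization, we have in probability
$$\mathbf B^\top\mathbf B\to\tau^2\mathbf G,\qquad \mathbf B^\top\beta\to\tau^2\mathbf d,\qquad \hat d\to\mathbf d.$$
Clipping and rounding do not affect these limits, since with probability tending to one they move each column by at most $p^{-1/2}$.

Before projection, the squared norm of the output tends to $\tau^2\mathbf d^\top\mathbf G^{-1}\mathbf d\le\tau^2$. So the projection is inactive with probability tending to one. The loss is at most $8\tau^2+2\|\beta\|^2$, and hence is uniformly integrable. The MSE $R_{p,J}(\Sigma)$ of the algorithm thus converges to
$$\mathcal M_{k,J}=\tau^2(1-\mathbf d^\top\mathbf G^{-1}\mathbf d).$$
This is the minimum of $\tau^2\mathcal R$ over combinations of the first $J$ penalties. By density, $\mathcal M_{k,J}\downarrow\mathcal M_k^*$.

It remains to choose $J_p$. Let
$$e_p(J)=\sup_\Sigma\max_{J'\le J}\,[R_{p,J}(\Sigma)-R_{p,J'}(\Sigma)],$$
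with the supremum over all $\Sigma$ having spectrum in $[t_-,t_+]$. Every sequence of such matrices has a subsequence with a limiting spectral law. Hence $e_p(J)\to0$ for fixed $J$. Choose $J_p\to\infty$, with $J_p=O(\log p)$, so slowly that $e_p(J_p)\to0$. Then $\limsup R_{p,J_p}\le\mathcal M_{k,J'}$ for every $J'$, so $\limsup R_{p,J_p}\le\mathcal M_k^*$.

For the reverse inequality, note that $\mathcal M_{k,J}(H)$ is continuous in $H$, because by (8) the law of $(T,S_i)$ and the numbers $\kappa_i(\ell_a)$ are. Let $H_p$ be the spectral law of $\Sigma$. The same subsequence argument lets us also require
$$\sup_\Sigma|R_{p,J_p}(\Sigma)-\mathcal M_{k,J_p}(H_p)|\to0.$$
It now suffices to show $\liminf\mathcal M_k^*(H_p)\ge\mathcal M_k^*(H)$. This follows from part 3, whose proof uses only (13) from this argument.

Indeed, suppose that $H^{(j)}\to H$ and $\mathcal M_k^*(H^{(j)})<\mathcal M_k^*(H)-\epsilon$ for all $j$. For each $j$, choose a finite $J$ and Gaussian problems with limiting spectrum $H^{(j)}$ such that the algorithm has limiting MSE below $\mathcal M_k^*(H)-\epsilon/2$. This convergence is uniform over the eigenvectors, since it holds along every sequence of them. Letting $j$ grow slowly with $p$ gives protocols with $o(p^2)$ bits that contradict part 3. ∎

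### 6.3 Proof of Theorem 2, part 3

We work in the Gaussian model of Section 2.1. By fixing a favorable value of the shared randomness, we may assume that the protocol is deterministic.

Fix ridge combinations $f_1,\dots,f_k$, define $q_i$ as in (12), and put
$$
v_i=f_i(\hat\Sigma_i)b_i,\qquad r=\beta-\sum_iv_i,\qquad \delta_i=\|f_i-\mathcal L_i^*q_i\|_{\mathcal H_i}.
$$
We will show that the server cannot predict $r$ when the $\delta_i$ are small.

Fix an integer $N\ge16k$, and let $\eta=N^{-2}$ and $\nu=\lceil p/N\rceil$. We write $\overline{\lim}$ for $\limsup_{N\to\infty}\limsup_{p\to\infty}$. Constants $C$ depend only on $k,\alpha,t_\pm$ and the $\gamma_i$. Constants $C_f$ may also depend on $f$.

By the standard tail bound for the norm of a Gaussian matrix, $\|\beta\|$, $\|b_i\|$, $\|\hat\Sigma_i\|$ and $\|\Theta_i\|$ have bounded moments of every order. They are at most $C$ with probability tending to one. The moments of $\|r\|$ are also bounded.

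**Choice of the side information.** Divide $[0,\infty)$ into *bins* $[j\eta,(j+1)\eta)$. The positive eigenvalues of $\hat\Sigma_i$ are almost surely simple. Within each bin, split them into consecutive *groups* of size $N$, with at most one smaller group. Let $y_a$ be the projection of $\tilde\beta_i$ onto the eigenvectors in group $a$, so that $\tilde\beta_i=\sum_ay_a$. Define
$$
K=\operatorname{span}\{y_a\},\qquad V_i^0=K+\hat\Sigma_iK+\operatorname{span}(v_i).
$$
This subspace is equivariant and contains $\tilde\beta_i$. The vector $v_i$ is constant on the orbit $G_i\cdot D_i$, so it is determined by $W$. Counting groups and replicas gives
$$\dim V_i\le3p/N+3+2N^2\|\hat\Sigma_i\|.$$

**Decomposition of the error.** Until Lemma 8 we fix $i$ and drop it from the local quantities. Matrix entries and vector coordinates refer to an eigenbasis $u_1,\dots,u_p$ of $\hat\Sigma$, with eigenvalues $s_j$. Let
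$$
\xi_j=v_j-\mathbb E[v_j\mid\Sigma,\beta],\qquad Q=I-\sum_{j\ne i}\mathbb E[\hat\Sigma_jf_j(\hat\Sigma_j)\mid\Sigma].
$$
Then
$$
r=Q\tilde\beta-v_i+Qz_1-\sum_{j\ne i}\xi_j .
\tag{$*$}
$$
We record three facts about these terms.

(i) The matrix $Q=Q(\Sigma)$ is symmetric, has norm at most $C_f$, and is equivariant: $Q(O\Sigma O^\top)=OQ(\Sigma)O^\top$. Moreover, $p^{-1}\|Q-q_i(\Sigma)\|_F^2\to0$. For the last claim, condition on $\Sigma$, use $A_p=Q-q_i(\Sigma)$ in (6), and take expectations.

(ii) Given $(X_i,\Sigma)$, we have $\tilde\beta\sim N\big(0,\alpha^2p^{-1}\hat\Sigma(\hat\Sigma+\lambda_{ip}I)^{-1}\big)$.

(iii) We have $\operatorname{Cov}(\xi_j\mid\Sigma,\beta)\preceq C_f(1+\|\beta\|^2)I/p$. It suffices to check this for one ridge estimator. With $R=(\hat\Sigma_j+\ell I)^{-1}$ and a unit vector $x$,
$$x^\top\hat\beta_j(\ell)=x^\top\beta-\ell x^\top R\beta+x^\top RX_j^\top\varepsilon_j/n_j.$$
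Since $\|R\|\le1/\ell$ and $\|X_jR\|\le\sqrt{n_j/\ell}$, the last term has variance at most $1/(n_j\ell)$. The middle term is Lipschitz in $Z_j$ with constant $2\|\beta\|\sqrt{t_+/(n_j\ell)}$. The Gaussian Poincaré inequality gives the claim.

Write $\Xi=\Sigma^{-1}$, and let $\mathbb E_D$ denote expectation under the posterior (3).

**Lemma 5 (The posterior of the eigenvectors).** *Let $A=A(\Sigma)$ be symmetric and equivariant.*

*(a) Under $\mathbb E_D$, the entries $A_{jl}$, $j<l$, are centered and uncorrelated.*

*(b) The numbers $\varphi_j=\mathbb E_D\Xi_{jj}\in[0,1/t_-]$ are a nonincreasing function of $s_j$.*

*(c) Let $\bar A_j$ be the average of $A_{ll}$ over the bin containing $s_j$, and let $n_{\rm bin}$ be the number of occupied bins. Then*
$$p^{-1}\sum_j\mathbb E_D(A_{jj}-\bar A_j)^2\le C\|A\|^2\big(n_{\rm bin}/p+\sqrt\eta\big).$$

*Proof.* The posterior is invariant under the reflection of any one $u_j$. This proves (a).

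For $j\ne l$, let $\partial$ be the derivative along the rotation of $\Sigma$ generated by $u_ju_l^\top-u_lu_j^\top$. Then
$$\partial A_{jj}=2A_{jl},\qquad \partial A_{ll}=-2A_{jl},\qquad \partial A_{jl}=A_{ll}-A_{jj}.$$
Integration by parts in (3) gives $\mathbb E_D\,\partial F=n(s_j-s_l)\mathbb E_D[F\,\Xi_{jl}]$. Taking $F=\Xi_{jl}$, we find
$$\varphi_l-\varphi_j=n(s_j-s_l)\,\mathbb E_D\Xi_{jl}^2,$$
which proves (b).

Let $\mathcal I$ be the set of indices in one bin, and let $o_{\mathcal I}$ be the oscillation of $\varphi$ on it. For distinct $j,l\in\mathcal I$, the last display gives $n^2(s_j-s_l)^2\mathbb E_D\Xi_{jl}^2\le n\eta\,o_{\mathcal I}$. Now take $F=A_{jl}(A_{ll}-A_{jj})$, for which $\partial F=(A_{ll}-A_{jj})^2-4A_{jl}^2$. By Cauchy–Schwarz,
$$\mathbb E_D(A_{jj}-A_{ll})^2\le4\mathbb E_DA_{jl}^2+2\|A\|(\mathbb E_DA_{jl}^2)^{1/2}(n\eta\,o_{\mathcal I})^{1/2}.$$
Sum over $j,l\in\mathcal I$, divide by $2|\mathcal I|$, and use $\sum_{j,l\in\mathcal I}A_{jl}^2\le|\mathcal I|\|A\|^2$. We get
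$$\sum_{j\in\mathcal I}\mathbb E_D(A_{jj}-\bar A_j)^2\le\|A\|^2\big(2+\sqrt{|\mathcal I|\,n\eta\,o_{\mathcal I}}\big).$$
We have $\sum|\mathcal I|=p$, and $\sum o_{\mathcal I}\le1/t_-$ by (b). Summing over the bins with Cauchy–Schwarz proves (c). ∎

**Lemma 6 (The error is nearly orthogonal to each local subspace).** *We have $\overline{\lim}\,\mathbb E\|P_{V_i}r\|^2\le\alpha^2\delta_i^2$.*

*Proof.* We treat the terms of $(*)$ in turn. Given $D$, $\Sigma$ and the local replicas, $V_i$ is fixed and $z_1\sim N(0,\Psi)$. Given $(\Sigma,\beta)$, each $\xi_j$ with $j\ne i$ is independent of $V_i$. By (iii) and the dimension bound, the projections of $Qz_1$ and $\xi_j$ have mean square at most $C_f/N+o(1)$.

Next split $Q$ into its diagonal part $Q^{\rm d}$ and its off-diagonal part $Q^{\rm o}$. By Lemma 5(a), for any $x$,
$$
\mathbb E_D\langle x,Q^{\rm o}\tilde\beta\rangle^2=\sum_{j<l}\mathbb E_DQ_{jl}^2\,(x_j\tilde\beta_l+x_l\tilde\beta_j)^2\le2\sum_jx_j^2\zeta_j,
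$$
where $\zeta_j=\sum_l\mathbb E_D[Q_{jl}^2]\,\tilde\beta_l^2$. The coefficients in $\zeta_j$ depend only on $X_i$ and sum to at most $\|Q\|^2$. So (ii) gives $\mathbb E\zeta_j^2\le C_f/p^2$.

Conditioning on the local replicas does not change the posterior of $\Sigma$. Summing over an orthonormal basis of $V_i$, we obtain
$$
\mathbb E\|P_{V_i}Q^{\rm o}\tilde\beta\|^2\le2\,\mathbb E\sum_j(P_{V_i})_{jj}\zeta_j\le2(\mathbb E\dim V_i)^{1/2}\Big(\sum_j\mathbb E\zeta_j^2\Big)^{1/2}\le C_fN^{-1/2}+o(1).
$$

Finally, $v_i=(\hat\Sigma+\lambda_{ip}I)f_i(\hat\Sigma)\tilde\beta$. By (ii),
$$
\mathbb E\|Q^{\rm d}\tilde\beta-v_i\|^2=\frac{\alpha^2}p\,\mathbb E\sum_j\frac{s_j}{s_j+\lambda_{ip}}\big(Q_{jj}-(s_j+\lambda_{ip})f_i(s_j)\big)^2 .
$$
All summands are bounded by $C_f$. By (i), we may replace $Q$ by $q_i(\Sigma)$. By Lemma 5(c), we may then replace each diagonal entry by its bin average. Both errors vanish under $\overline{\lim}$.

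The positive bin endpoints carry no limiting mass. By the convergence of (7), as $p\to\infty$ the resulting expression tends to
$$
\alpha^2\,\mathbb E\Big[\frac{S_i}{S_i+\lambda_i}\Big(\mathbb E[q_i(T)\mid\text{bin of }S_i]-(S_i+\lambda_i)f_i(S_i)\Big)^2\Big].
$$
As the bins shrink, the inner conditional expectation tends in $L^2$ to $\mathbb E[q_i(T)\mid S_i]$. The display therefore tends to $\alpha^2\delta_i^2$. The triangle inequality in $L^2$ completes the proof. ∎

**Lemma 7 (The score of a message misses the error).** *We have $\overline{\lim}\,\mathbb E\|\Gamma_ir\|^2=0$.*

*Proof.* Again we use $(*)$. We have $\Gamma v_i=0$, since $v_i\in V_i^0$. For $j\ne i$, the vector $\xi_j$ is independent of $\Gamma$ given $(\Sigma,\beta)$. So (iii) and (4) give $\mathbb E\|\Gamma\xi_j\|^2\le C_fB/p^2$.

Given $(D,\Sigma)$, the vectors $z_1,\dots,z_\nu$ are i.i.d., and $\Gamma$ is a symmetric function of them. Since $\sum_lz_lz_l^\top\preceq\Theta$,
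$$
\mathbb E\|\Gamma Qz_1\|^2=\frac1\nu\,\mathbb E\sum_{l}\|\Gamma Qz_l\|^2\le\frac{C_f}{\nu}\,\mathbb E\big[\|\Theta\|\,\|\Gamma\|_F^2\big]\le C_fNB/p^2 .
$$

It remains to bound $\Gamma Q\tilde\beta$. We do so by resampling $\Sigma$ in a way that leaves $\Gamma$ unchanged. Put $e_a=y_a/\|y_a\|$. For signs $\omega=(\omega_a)$, let $R_\omega$ send $e_a$ to $\omega_ae_a$ and act as the identity on $K^\perp$.

*Step 1: invariance of $\Gamma$.* Replace $\Sigma$ by $R_\omega\Sigma R_\omega$, holding $D$ and the $z_l$ fixed. This preserves $P_{K^\perp}\Theta P_{K^\perp}$.

Every $O\in G_i$ fixes $K$ and $\hat\Sigma K$ pointwise, so the symmetric matrix $O\hat\Sigma O^\top-\hat\Sigma$ annihilates $K$. The normalized weights in (9), and hence $\bar\Sigma$, therefore depend on $\Theta$ only through $P_{K^\perp}\Theta P_{K^\perp}$. Also $\bar\Sigma K=\hat\Sigma K\subset V_i^0$, so $\bar\Sigma$ maps $(V_i^0)^\perp$ into $K^\perp$. It follows that $\Gamma$ too depends on $\Theta$ only through $P_{K^\perp}\Theta P_{K^\perp}$.

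Thus $\Gamma$ is unchanged. Since $\Gamma R_\omega=\Gamma$, the replacement turns $\Gamma Q\tilde\beta$ into $\Gamma Q\sum_a\omega_ay_a$.

*Step 2: the law of the signs.* Draw $\omega$ with probability proportional to the density (3) evaluated at $R_\omega\Sigma R_\omega$. This is resampling from the conditional law on an orbit of a finite group that preserves the prior. The replacement therefore preserves the joint law of $(D,z_1,\dots,z_\nu,\Sigma)$.

Let $\bar s_a=e_a^\top\hat\Sigma e_a$ and $g_a=(\hat\Sigma-\bar s_aI)e_a\in K^\perp$. Distinct groups span orthogonal invariant subspaces of $\hat\Sigma$. Hence $R_\omega\hat\Sigma R_\omega$ equals $\sum_a\omega_a(e_ag_a^\top+g_ae_a^\top)$ plus a matrix not depending on $\omega$. The signs are thus conditionally independent, with means $\tanh\theta_a$, where
$$\theta_a=-n\,e_a^\top\Xi g_a.$$

The replacement sends $\theta_a$ to $\omega_a\theta_a$ and preserves its law given $D$. Therefore
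$$\mathbb E_D\theta_a=\mathbb E_D[\theta_a\tanh\theta_a]\ge\mathbb E_D\tanh^2\theta_a.$$
On the other hand, by Lemma 5(a),
$$\mathbb E_D\theta_a=-n\sum_j(e_a)_j^2\,\varphi_j(s_j-\bar s_a).$$
Since $\sum_j(e_a)_j^2(s_j-\bar s_a)=0$, this is at most $n\eta$ times the oscillation of $\varphi$ on group $a$. By Lemma 5(b), these oscillations sum to at most $1/t_-$. We conclude that
$$\mathbb E\sum_a\tanh^2\theta_a\le Cp\eta.$$

*Step 3: averaging over the signs.* Let $\Upsilon^2=\sum_a\|y_a\|^4$. By (ii) and Minkowski's inequality, $(\mathbb E\Upsilon^4)^{1/2}\le CN/p$. Splitting each sign into its mean and its fluctuation, and then using Cauchy–Schwarz, we get
$$
\begin{aligned}
\mathbb E\|\Gamma Q\tilde\beta\|^2
&\le\mathbb E\Big\|\Gamma Q\sum_a\tanh(\theta_a)y_a\Big\|^2+\mathbb E\sum_a\|y_a\|^2\|\Gamma Qe_a\|^2\\
&\le C_f\,\mathbb E\Big[\rho^2\,\Upsilon\Big(\sum_a\tanh^2\theta_a\Big)^{1/2}\Big]+C_f\,\mathbb E\big[\rho\,\Upsilon\,\|\Gamma\|_F\big]\\
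&\le C_f\big(\sqrt{N\eta}+\sqrt{NB}/p\big).
\end{aligned}
$$
The last line uses Hölder's inequality and (4). Since $N\eta=1/N$ and $B=o(p^2)$, the lemma follows. ∎

**Lemma 8 (The local subspaces are separated).** *With probability tending to one, $\|P_Vx\|^2\le C\sum_i\|P_{V_i}x\|^2$ for all $x\in\mathbb R^p$. The constant does not depend on $N$ or $f$.*

*Proof.* Since $N\ge16k$, all $V_j$ have dimension at most $p/(4k)$ with probability tending to one. Fix $i$ and let $F=\sum_{j\ne i}V_j$. Condition on $D_i$ and its replicas, assuming that $\|\hat\Sigma_i\|,\|b_i\|\le C$ and $\dim V_i\le p/4$.

Let $\chi$ consist of $\Sigma$, $\beta$, and the data and replicas of the other machines. Its unconditional law is rotation invariant, and we write $\mathbb E_0$ for expectation under that law. Its conditional law has relative density
$$L(\chi)\propto\exp\Big\{-\frac{n_i}2\operatorname{tr}\big[(\Sigma^{-1}+\beta\beta^\top)\hat\Sigma_i\big]+n_i\beta^\top b_i\Big\}.$$

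Let $\mathcal E$ be the rotation invariant event $\{\|\beta\|\le C,\ \dim F\le p/4\}$. If $R$ is a reflection in a hyperplane, then $R\hat\Sigma_iR-\hat\Sigma_i$ has rank at most two. Hence $L(R\cdot\chi)\le e^{Cp}L(\chi)$ on $\mathcal E$. For unit vectors $x,x'$, use the reflection exchanging them to obtain
$$
\mathbb E_0\big[L\,1_{\mathcal E}1\{\operatorname{dist}(x,F)\le\epsilon\}\big]\le e^{Cp}\,\mathbb E_0\big[L\,1_{\mathcal E}1\{\operatorname{dist}(x',F)\le\epsilon\}\big].
$$

Now average over a uniform $x'$. After enlarging $F$ to dimension $\lfloor p/2\rfloor$, the squared distance has a $\mathrm{Beta}(\lceil p/2\rceil/2,\lfloor p/2\rfloor/2)$ law. It is at most $\epsilon^2$ with probability at most $C^p\epsilon^{p/2}$. So the left side is at most $C^p\epsilon^{p/2}$, with a new $C$.

Take a union bound over an $\epsilon/2$-net of the unit sphere of $V_i$, of size at most $(5/\epsilon)^{p/4}$. For a small enough constant $\epsilon$, the total tends to zero. Thus, with probability tending to one, every unit vector of $V_i$ is at distance at least $\epsilon/2$ from $F$, for every $i$.

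On that event, write $P_Vx=\sum_ix_i$ with $x_i\in V_i$. Then $\|x_i\|\le(2/\epsilon)\|P_Vx\|$, and
$$\|P_Vx\|^2=\sum_i\langle x,x_i\rangle\le\frac2\epsilon\,\|P_Vx\|\sum_i\|P_{V_i}x\|.$$
This proves the lemma. ∎

**Conclusion of the proof.** Since every $v_i$ lies in $V$, we have $P_{V^\perp}\beta=r-P_Vr$. Apply (5) on the event $\dim V\le p/4$, which is determined by $W$. Events of vanishing probability contribute $o(1)$, by the moment bounds. We get
$$
\big\|\mathbb E[r\mid W,M]\big\|_{L^2}\le\|P_Vr\|_{L^2}+C\sum_i\big(\|\Gamma_ir\|_{L^2}+\|\rho_iP_Vr\|_{L^2}\big)+o(1).
$$
Since $\rho_i\le C$ with probability tending to one, Lemmas 6, 7 and 8 give
$$\overline{\lim}\ \mathbb E\big\|\mathbb E[r\mid W,M]\big\|^2\le C\sum_i\delta_i^2.$$

The vector $\beta-r$ is determined by $W$. So any estimator based on $M$ satisfies
$$
\mathbb E\|\hat\beta-\beta\|^2\ge\mathbb E\big\|\beta-\mathbb E[\beta\mid W,M]\big\|^2=\mathbb E\|r\|^2-\mathbb E\big\|\mathbb E[r\mid W,M]\big\|^2 .
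$$
The left side does not depend on $N$ or $f$. By (13),
$$\liminf_{p\to\infty}\mathbb E\|\hat\beta-\beta\|^2\ge\tau^2\mathcal R(f)-C\sum_i\delta_i^2 .$$
Finally, let $f\to f^*$ through ridge combinations. Then $\delta_i\to0$ by (12), and $C$ does not depend on $f$. The right side tends to $\mathcal M_k^*$. ∎

### 6.4 Proof of Proposition 3

Put $\kappa_i=\kappa_i(\lambda_i)$. By Jensen's inequality and (8),
$$\langle h,\mathcal T_ih\rangle\le\mathbb E\big[h(T)^2\,T/(T+\kappa_i)\big].$$
Inversion reverses the operator order, so $\mathcal A$ is at most the operator of multiplication by $1+t\sum_i1/\kappa_i$. Hence
$$\mathcal M_k^*\ge\tau^2\,\mathbb E\Big(1+T\sum_i1/\kappa_i\Big)^{-1}.$$

Let $1/\gamma=\sum_i1/\gamma_i$ and $\lambda=\gamma/\alpha^2$, and let $\kappa$ solve $\lambda=\kappa(1-\gamma d(\kappa))$. Applying (2) and (6) to the pooled data gives $\mathcal M_{\rm cen}=\tau^2\mathbb E(1+T/\kappa)^{-1}$.

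We can write $1/\kappa=\alpha^2x(\gamma)/\gamma$ and $1/\kappa_i=\alpha^2x(\gamma_i)/\gamma_i$, where $x=x(\gamma)$ solves
$$1=x+\mathbb E\frac{\alpha^2xT}{1+\alpha^2xT/\gamma}.$$
The right side is strictly increasing in both $x$ and $\gamma$. For $k\ge2$ we have $\gamma_i>\gamma$, so $x(\gamma_i)<x(\gamma)$. Thus $\sum_i1/\kappa_i<1/\kappa$, which proves the strict inequality.

For the second claim, take an $\epsilon\sqrt p$-net, in Frobenius norm, of the positive semidefinite matrices of norm at most $C$. It has at most $(C'/\epsilon)^{p^2}$ elements. Machine $i$ sends the net point closest to $\hat\Sigma_i$, together with a rounded $b_i$. The server computes the pooled ridge estimator from these and projects it as in Algorithm 1.

Given the designs, the second moment matrix of the optimally tuned pooled estimator is at most $\tau^2I/p$. By the resolvent identity, quantization changes the estimator by at most $\tau\epsilon/\lambda+o(1)$ in $L^2$. Rescaling $\epsilon$ finishes the proof. ∎

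### 6.5 Proof of Theorem 4

We drop the machine index from $\mathcal L,\mathcal T,S$ and $\lambda$. By uniqueness, all $f_i^*$ equal one function $f^*$, which is nonzero by (12). Letting $\ell\downarrow0$ in (8) gives
$$\mathbb P(S>0\mid T)=\frac{T}{T+\kappa(0)},\qquad \kappa(0)=\lim_{\ell\downarrow0}\kappa(\ell).$$
If $\gamma_0>1$, then $d(\kappa(0))=1/\gamma_0$, and so $\kappa(0)>0$.

**Part 1.** Suppose that $\mathcal M_k^W=\mathcal M_k^*$. By strong convexity, $f^*$ is a limit of multiples of ridge filters. Passing to an almost everywhere convergent subsequence leaves two cases. Either $f^*(s)=w/(s+\ell_0)$ with $\ell_0\ge0$, or $f^*(s)=w$. In both, $w\ne0$.

In each case we take the inner product of (12) with $1/(s+\ell)$, where $\ell=\kappa(1-\gamma_0d(\kappa))$ and $\kappa$ is large.

In the first case, let $\kappa_0=\kappa(\ell_0)$, $d_0=d(\kappa_0)$, and
$$A=A(\kappa)=\mathbb E\frac{T^2}{(T+\kappa)(T+\kappa_0)}.$$
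By (8), the resulting equation is
$$w\Big[d(\kappa)+(\lambda-\ell_0)\frac{d_0-d(\kappa)}{\ell-\ell_0}\Big]=d(\kappa)-(k-1)wA .$$
Partial fractions give $d(\kappa)=A+\kappa_0(d_0-A)/\kappa$ and $\ell-\ell_0=(\kappa-\kappa_0)(1-\gamma_0A)$. Substituting, we find
$$
(1-kw)\,\kappa A=(d_0-A)\Big[\frac{w(\lambda-\ell_0)}{1-\gamma_0A}-(1-w)\kappa_0\Big],\qquad \ell_0=\kappa_0(1-\gamma_0d_0).
\tag{14}
$$
If $kw=1$, the bracket vanishes for an interval of values of $A$. This forces both $\ell_0=\lambda>0$ and $\kappa_0=0$, which is impossible. So (14) expresses $\kappa$ as a rational function of $A$, determined by $(w,\kappa_0,d_0)$.

In the second case we use $\mathbb E[S\mid T]=T$, which follows from (8) as $\ell\to\infty$. With $d=d(\kappa)$, the equation is
$$w[\mu_1+(\lambda-\ell)d]=d-(k-1)w(\mu_1-\kappa d).$$
Equivalently,
$$
w\,\kappa d\,(k-\gamma_0d)=kw\mu_1+(w\lambda-1)d .
\tag{15}
$$
This expresses $\kappa$ as a rational function of $d$, determined by $(w,\mu_1)$.

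Both $\kappa A$ and $\kappa d$ have positive limits as $\kappa\to\infty$. So in either case the rational function has a simple pole at zero and is invertible nearby. It therefore determines $A$, or $d$, for large $\kappa$. By uniqueness of Stieltjes transforms, the parameters determine $H$.

If $H$ is supported on exactly $m$ points, then $A$ and $d$ are rational functions of degree $m$. Degrees multiply under composition, so a rational left inverse can exist only if $m=1$.

**Part 2.** By (11) and (8), WONDER with a common penalty has limiting MSE at least
$$
\tau^2\inf_{\kappa\ge\kappa(0)}\ \inf_w\ \mathbb E\big(1-w\psi_\kappa(T)\big)^2=\tau^2\inf_{\kappa\ge\kappa(0)}\frac{\operatorname{Var}\psi_\kappa(T)}{\mathbb E\psi_\kappa(T)^2},\qquad \psi_\kappa(t)=\frac{(1+\kappa)t}{t+\kappa}.
$$
With $\psi_\infty(t)=t$, the ratio is continuous on $[\kappa(0),\infty]$. It is positive there, because each $\psi_\kappa$ is strictly increasing and $H$ is not a point mass. This lower bound does not depend on $k$.

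On the other hand, choosing $f_i=f/k$ in (11) gives
$$\mathcal M_k^*\le\tau^2\big(\|1-\mathcal Lf\|^2+\|f\|_{\mathcal H}^2/k\big).$$
The range of $\mathcal L$ contains $t/(t+\kappa)$ for all $\kappa>\kappa(0)$, so it is dense in $L^2(H)$. Hence $\mathcal M_k^*\to0$. If $H$ is finitely supported, the range is all of $L^2(H)$, and we can take $\mathcal Lf=1$.

**Part 3.** The law of $(T,S)$ can be computed from a Gaussian design $X=Z\Sigma^{1/2}$ with $n_1$ rows. Let $n_1\le p$ and let $A$ be symmetric and deterministic. Bernstein's inequality and a net of the sphere in $\mathbb R^{n_1}$ give, with probability tending to one,
$$\big\|ZAZ^\top/p-(\operatorname{tr}A/p)I\big\|\le C\|A\|\sqrt{n_1/p}.$$

An eigenvector of $\hat\Sigma$ with eigenvalue $s>0$ has the form $u=X^\top x/\|X^\top x\|$, for a unit vector $x$ with $s=x^\top Z\Sigma Z^\top x/n_1$. For continuous $h$,
$$u^\top h(\Sigma)u=\frac{x^\top Z\Sigma h(\Sigma)Z^\top x}{x^\top Z\Sigma Z^\top x}.$$
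Apply the norm bound to the numerator and the denominator, and pass to the limit in (7). Uniformly on $\{S>0\}$,
$$
S=k\gamma\big(\mu_1+O(k^{-1/2})\big),\qquad \mathbb E[h(T)\mid S]=\mathbb E[Th(T)]/\mu_1+O(k^{-1/2}).
$$

Next, $d(\kappa(0))=1/(k\gamma)$ implies $\kappa(0)/k\to\gamma\mu_1$. Thus $k\,\mathbb P(S>0\mid T)\to T/(\gamma\mu_1)$ uniformly. By Jensen's inequality as in Section 6.4, this also gives $\|k\mathcal T\|=O(1)$. Since $\lambda=k\gamma/\alpha^2$, we conclude that
$$
k\mathcal Th\to c\,\mathbb E[Th(T)]\,t,\qquad c=\frac{\alpha^2}{\gamma\mu_1(1+\alpha^2\mu_1)}.
$$
This holds first for continuous $h$, and then for all $h\in L^2(H)$ by the norm bound.

Hence $\mathcal A=I+k\mathcal T(I-\mathcal T)^{-1}$ converges strongly to $I+c\,t\otimes t$. Because $\mathcal A\succeq I$, the inverses also converge strongly. The Sherman–Morrison formula gives
$$\langle1,\mathcal A^{-1}1\rangle\to1-\frac{c\mu_1^2}{1+c\mu_2},$$
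which is the stated limit. ∎
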